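\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\ensuremath{\mathcal X}}
\newcommand{\Y}{\ensuremath{\mathcal Y}}
\newcommand{\T}{\ensuremath{\mathcal T}}
\newcommand{\dR}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\clup}{c.u.p.}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\textbf{A No-Free-Lunch Theorem up to Polynomial Factors\\
for Bounded Steepness on Vertex-Transitive Search Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{abstract}\normalsize
\noindent
A standard objection to the No-Free-Lunch-theorem (NFL-theorem) is that
realistic target functions give similar costs to neighboring points. Such a
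bound on the steepness destroys closure under permutation, so search algorithms
can differ in their mean performance. We show how limited the possible gain is.
Let the search space be a connected vertex-transitive graph with $N$ points,
degree $\Delta$, and diameter $D$. Draw the target function uniformly from all
functions into $[0,1]$ that obey a given, arbitrary steepness bound. Then every
black-box algorithm needs on average at least $N/(r\cdot\mathrm{poly}(\Delta D))$
evaluations to find one of the $r$ best points, whereas random search needs
$(N+1)/(r+1)$. For bit-strings and permutations with the usual neighborhoods,
the speed-up over random search is therefore at most polynomial in the length
of a solution. The result carries over to sufficiently fine finite sets of
cost-values. Our polynomial has large degree, but some power of $\Delta D$ is
necessary.
\end{abstract}

\section{Introduction}
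Evolutionary algorithms, simulated annealing, and other local search heuristics
are built on the expectation that a small change of a solution causes a small
change of its cost. Some assumption of this kind is indispensable. By the
NFL-theorem, all non-repeating algorithms perform equally well on average over
all target functions \cite{wolpert}, and the same holds for a set of functions
exactly when it is closed under permutation (\clup) \cite{schumacher}. Igel and
Toussaint \cite{igelipl,igel} extended this criterion to non-uniform
distributions (see also \cite{streeter}) and proved that a non-trivial bound on
the \emph{steepness}, the largest cost difference between neighbors, yields a set
that is not \clup{} They also cautioned that this guarantees no more than the
possibility of a ``Free Appetizer''. Later work has shown that similar costs of
neighbors can indeed be exploited to beat random search under suitable
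conditions \cite{jiang,wallace}.

This leaves the following questions. How long does the best possible algorithm
take, on average over all functions of bounded steepness, to find a good
solution? Can it be exponentially faster than random search? Does it help to
make the steepness bound very small, or to be content with a good solution in
place of the best one?

We answer these questions, up to a factor polynomial in the degree and the
diameter, for real-valued costs on every connected vertex-transitive search
space. Up to that factor, random search is optimal for every steepness bound and
every required rank of the solution. Hence a steepness bound alone cannot account
for a superpolynomial average advantage of a heuristic on bit-strings or
permutations.

The corresponding worst-case statement is classical and is proven by hiding a
narrow dip in a constant function \cite{nemirovsky}. The Almost-NFL-theorem
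\cite{droste} also constructs particular hard functions. Neither says anything
about the average over the class, which is the subject of NFL-theorems. In
probability theory, our target functions are known as random Lipschitz
functions. Integer-valued versions have small range on the hypercube and on
expanders \cite{kahn,peled,krueger}; for real values see \cite{isik,korsky}.
A small range, however, does not exclude a faint trend that leads to the optimum,
and an algorithm that sees exponentially many exact cost-values might detect such
a trend. We are not aware of an earlier average-case lower bound for this
real-valued class.

Section \ref{prem:sec} describes the scenario and the tools, and section
\ref{time:sec} states the main theorem. It is proven in sections \ref{trend:sec}
to \ref{proof:sec}. Section \ref{finite:sec} treats non-uniform distributions and
finite sets of cost-values.

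\section{Preliminaries}\label{prem:sec}
The search space $\X$ has $N\ge2$ points and carries a neighborhood relation. We
assume throughout that the resulting graph is connected and
\emph{vertex-transitive}, i.e., any point can be mapped to any other by an
automorphism. Its degree is $\Delta$, its distance function $d$, and its
diameter $D$.

\begin{example}\label{spaces:ex}
For $\{0,1\}^\ell$ with single bit-flips, $\Delta=D=\ell$. The permutations of
$\ell$ items with swaps, insertions, or segment reversals form Cayley graphs with
$\Delta\le\ell^2$ and $D\le\ell$. In these cases $\Delta D$ is polynomial in
$\ell$, while $N$ is at least exponential.
\end{example}

The steepness $s^{\max}(f)$ of $f:\X\to\dR$ is the maximum of $|f(x)-f(y)|$ over
all neighbors $x,y$. For $s>0$ let
\begin{equation}
F_s=\{f:\X\to[0,1]\;|\;s^{\max}(f)\le s\}\enspace.
\end{equation}
If $s<1$ and the graph is not complete, $F_s$ is not \clup\ \cite{igelipl}. It is
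a convex polytope, and \emph{uniform} refers to its normalized volume. A uniform
$f\in F_s$ is almost surely injective.

An \emph{algorithm} evaluates distinct points one after another. Each choice is a
measurable function of the previous points, their exact cost-values, and
independent random bits. The algorithm may know the graph and $s$, and only
evaluations are counted. Let $\T_r$ be the number of evaluations until one of the
$r$ points of lowest cost has been evaluated. Random search, which visits $\X$ in
uniformly random order, has
\begin{equation}\label{rs:eq}
\E\,\T_r=\frac{N+1}{r+1}\enspace.
\end{equation}
Without a constraint on the functions, every algorithm has this mean
\cite{igel}.

We use the following known results. The letters $C,c$ denote positive absolute
constants, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ the operator norm.
The Poincar\'e constant $C_P$ of a distribution is the least number with
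$\Var h\le C_P\,\E|\nabla h|^2$ for all $h$.
\begin{description}
\item[(F1)] Marginals of log-concave functions are log-concave. For a density
$e^{-\Phi}$ with $\nabla^2\Phi\succ0$ it holds
$\Var h\le\E\langle\nabla h,(\nabla^2\Phi)^{-1}\nabla h\rangle$. A density that is
the product of $e^{-t|v|^2/2}$ and a log-concave function has $C_P\le1/t$
\cite{brascamp}.
\item[(F2)] A log-concave random vector in $\dR^k$ with covariance
$\succeq\sigma^2I$ has density at most $(C\sqrt k/\sigma)^k$. A log-concave real
$Z$ satisfies $\Pr(|Z-\E Z|>u\sqrt{\Var Z})\le e^{1-u}$ \cite[Sect.~5]{lovasz}.
\item[(F3)] A log-concave distribution on $\dR^n$, $n\ge2$, has
$C_P\le C\ln n\,\|\Cov\|$ \cite{klartag}.
\item[(F4)] Let $V$ be log-concave in $\dR^n$, $n\ge 2$, with mean $0$ and
covariance $I$, and let $\xi$ be an independent standard Gaussian vector. For
$0<\tau\le c/\ln^2n$ it holds
$\Pr(\|\Cov(V\,|\,V+\xi/\sqrt\tau)\|\ge2)\le e^{-c/\tau}$. This is
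\cite[Lemma~5.2]{lehec} combined with \cite{klartag}, see \cite[(3.2)]{guan}.
\item[(F5)] If two densities satisfy
$\rho_1(v\wedge v')\rho_2(v\vee v')\ge\rho_1(v)\rho_2(v')$, where $\wedge,\vee$
are the coordinatewise minimum and maximum, then $\rho_2$ stochastically
dominates $\rho_1$. If this holds with $\rho_1=\rho_2$, then increasing functions
are non-negatively correlated \cite{karlin}.
\item[(F6)] Consider a density proportional to $e^{-U}$ on a convex polytope $P$,
with $U$ smooth and convex on the whole space, and let $\varphi$ be linear with
$\E\varphi=0$. There is $\psi\in H^2(P)$ with
$\E\langle\nabla\psi,\nabla h\rangle=\E\,\varphi h$ for all $h\in H^1(P)$. It
satisfies $\E\sum_{i,j}(\partial_i\partial_j\psi)^2\le\E\varphi^2$, and its
normal derivative has trace zero on every facet.
\end{description}
On smooth convex domains, (F6) follows from the weighted Reilly formula for the
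Neumann problem \cite{kolesnikov}. For a polytope one approximates from outside
by smooth convex domains and takes a weak limit in $H^2(P)$, as in
\cite[Sect.~3.2]{grisvard}. The boundary condition then follows from Green's
formula.

\section{Time to Find a Good Solution under Bounded Steepness}\label{time:sec}
By how much can an algorithm undercut (\ref{rs:eq}) when the steepness is
bounded? Our main result is:

\begin{theorem}[NFL for bounded steepness]\label{main:thm}
There is an absolute constant $w_0$ with the following property. Let $\X$ be
connected and vertex-transitive, let $w\ge\max\{\Delta D,w_0\}$ be an integer,
let $s>0$, and let $f$ be uniform in $F_s$. For any algorithm and any
$r\in\{1,\dots,N\}$
\begin{equation}\label{main:eq}
\Pr\Big(\T_r\le\frac{N}{r\,w^{421}}\Big)\le\frac1w\enspace,
\qquad\text{and hence}\qquad
\E\,\T_r\ge\frac1{2w^{421}}\cdot\frac{N+1}{r+1}\enspace.
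\end{equation}
\end{theorem}

The bound does not depend on $s$. We have not optimized the exponent, and the
theorem is meaningful only asymptotically. It implies that random search can
imitate any algorithm at polynomial overhead, on the same target function.

\begin{corollary}\label{sim:cor}
In the setting of theorem \ref{main:thm}, let any algorithm make $m$ evaluations.
With probability at least $1-2/w$, random search with $\min\{N,w^{422}m\}$
evaluations finds a cost-value at least as good as the best one found by the
algorithm.
\end{corollary}
\begin{proof}
Let $r=\lfloor N/(mw^{421})\rfloor$. With probability at least $1-1/w$ the
algorithm misses the $r$ best points (trivially so if $r=0$). Random search
misses the $r+1$ best points with probability at most
$\exp(-w^{422}m(r+1)/N)\le e^{-w}$.\qed
\end{proof}

The exponent in (\ref{main:eq}) cannot be lowered below $1/6$:

\begin{example}
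Let $\X$ be a cycle and $s=1/(2D)$, and measure costs in units of $s$. The
increments of $f$ have density at most $2$ with respect to independent uniform
steps in $[-1,1]$ conditioned to sum to zero. By the local limit theorem,
$f(x)-f(y)$ has density at most $C/\sqrt{d(x,y)}$. For $k\ge1$, the expected
number of pairs with $|f(x)-f(y)|\le3k$ is thus $O(kN^{3/2})$, and the expected
number of points with cost within $3k$ of the minimum is $O(k^{1/2}N^{3/4})$.
Evaluate every $k$-th point. Then evaluate all points within distance $k$ of a
sample whose cost is within $k$ of the best sample. This finds the optimum, and
the second phase visits only points with cost within $3k$ of the minimum. For
$k=\lceil N^{1/6}\rceil$ we get $\E\,\T_1=O(N^{5/6})$, while $\Delta D\le N$.
\end{example}

The proof of theorem \ref{main:thm} rests on a bound for the gain of adaptive
search in terms of the \emph{influence} that one cost-value has on the set of
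good points (section \ref{adapt:sec}). This bound cannot be used directly,
because the whole function can move up and down, which correlates all
cost-values. We therefore condition on a very noisy copy of $f$. This makes the
sum of the influences small. The main difficulty is to show that it leaves them
evenly spread over $\X$ (section \ref{noise:sec}). For this we first prove that
$f$ has no global trends (section \ref{trend:sec}).

\subsubsection*{Conventions for sections \ref{trend:sec} to \ref{proof:sec}.}
We may assume $N\ge rw^{421}$, since otherwise the event in (\ref{main:eq}) is
empty. Then $\Delta\ge2$. Note that $\ln N\le D\ln(\Delta+1)\le w$. Absolute
constants are absorbed into powers of $w$ by taking $w_0$ large.

As $F_s=F_1$ for $s>1$, we may assume $s\le1$. After rescaling, $f$ is uniform in
\begin{equation}
P=\{f:\X\to[0,K]\;|\;s^{\max}(f)\le1\}\enspace,\qquad K=1/s\ge1\enspace.
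\end{equation}
If $K>2D$, consider the intervals $[jD,(j+2)D]\subseteq[0,K]$, $j=0,1,\dots$,
together with $[K-2D,K]$. The values of any $f\in P$ differ by at most $D$, so
almost every $f$ has its range in at least one and at most three of them. Thus,
at the price of a factor $3$ in the probability, we may assume $K\le2D$.

Let $\bar f$ be the mean of the values of $f$, let $\one$ be the constant
function $1$, and let $\Pi f=f-\bar f\one$. With an independent standard Gaussian
vector $\xi\in\dR^\X$, the noisy copy is
\begin{equation}
g=f+\xi/\sqrt t\enspace,\qquad t=w^{-200}\enspace.
\end{equation}
Given $g$, the law $\mu_g$ of $f$ has density proportional to $e^{-t|f-g|^2/2}$
on $P$. Given only $\bar g=z$, its law $\nu$ has density proportional to $e^{-U}$
on $P$, where $U(f)=tN(\bar f-z)^2/2$. Both laws are log-concave, $\mu_g$
satisfies the condition in (F5), and $\nu$ is invariant under automorphisms.

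By Chebyshev's inequality, $\bar g\in[-1,K+1]$ except with probability
$1/(tN)\le w^{-2}$. \emph{We fix $z\in[-1,K+1]$, and $\Pr$ and $\E$ are from now
on conditional on $\bar g=z$.} Thus $f$ has law $\nu$, the vector $\Pi\xi$ is
independent of $f$, and $|\partial U/\partial f(x)|\le3tw$ on $P$. A subscript
$g$ indicates moments under $\mu_g$.

\section{Absence of Global Trends}\label{trend:sec}
Can a typical $f$ be correlated with a fixed pattern, such as the distance to
some point? For a unit vector $\alpha\perp\one$, the variance of
$\langle\alpha,f\rangle$ could a priori be of order $N$. We show that it is
polynomial in $w$.

The polytope $P$ is defined by constraints $\sigma_j(f)\ge0$. The \emph{slack}
$\sigma_j$ is $f(x)$ for the floor at $x$, it is $K-f(x)$ for the ceiling at $x$,
and it is $1-f(x)+f(y)$ for an ordered pair $(x,y)$ of neighbors. Let $n_j$ be
the gradient of $\sigma_j$. The \emph{pressure} $p_j$ is the density of
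$\sigma_j$ at $0+$ under $\nu$.

Given all other values, $f(x)$ ranges over an interval $I_x$ of length
$\ell_x\le2$. Under $\nu$ its conditional density is within a factor $e^{6tw}$ of
$1/\ell_x$.

\begin{lemma}\label{local:lem}
\begin{enumerate}
\item $\E[1/\ell_x]\le1+w^{-190}$.
\item $\E\Var_g\langle\alpha,f\rangle\ge c|\alpha|^2/\Delta$ for all
$\alpha\in\dR^\X$.
\item If $M$ is a $k\times N$ matrix with $MM^T\succeq I/4$, then the density of
$Mf$ under $\nu$ is at most $(w\sqrt k)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $p_{xy}$ and $p_x^+$ for the pressures of pairs and ceilings. The
divergence theorem for the vector field $fe^{-U}$ gives
\begin{equation}\label{euler:eq}
N-\E\langle f,\nabla U\rangle=\sum_x\Big(Kp_x^++\sum_{y}p_{xy}\Big)\enspace.
\end{equation}
The left side is at most $N(1+6tw^2)$. The sum $p_x^++\sum_yp_{xy}$ is the mean
conditional density of $f(x)$ at the upper end of $I_x$, so it is at least
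$e^{-6tw}\E[1/\ell_x]$. Now use $K\ge1$ and transitivity.

(b) The graph can be colored with $\Delta+1$ colors, so there is a set $S$ of
pairwise non-neighboring points with
$\sum_{y\in S}\alpha_y^2\ge|\alpha|^2/(\Delta+1)$. Given $g$ and the values
outside $S$, the values on $S$ are independent. If $t|g(y)|\le1$, the conditional
variance of $f(y)$ is at least $c\ell_y^2$. Given $f$, this event has probability
at least $1/2$. Finally, $\E\ell_y^2\ge1/2$ by (a) and Jensen's inequality.

(c) By (b), $Mf$ has covariance $\succeq(c/\Delta)I$ under $\nu$. Apply
(F2).\qed
\end{proof}

\begin{lemma}\label{pressure:lem}
There is a set $J$ of constraints, each with pressure at least $\gamma=w^{-20}$,
that consists either of all floors or of one ordered pair for each edge. For all
$v\in\dR^\X$
\begin{equation}\label{frame:eq}
|\Pi v|^2/D^2\le\sum_{j\in J}\langle n_j,v\rangle^2\le2\Delta|v|^2\enspace.
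\end{equation}
\end{lemma}
\begin{proof}
If the floors have pressure at least $1/12$, we take them. Otherwise the lower
end of $I_x$ is $0$ with probability at most $1/4$. When it is not $0$, the
length $\ell_x$ equals $K+1-f(y)$ or $2+f(y')-f(y)$ for some neighbors $y,y'$ of
$x$. Lemma \ref{local:lem}(c) gives
$\Pr(|\ell_x-1|\le w^{-4})\le1/4+2\Delta^2w^{-3}\le1/2$. From
$\ell=2-1/\ell+(\ell-1)^2/\ell$ and lemma \ref{local:lem}(a) we obtain
$\E\ell_x\ge1+\beta$ with $\beta=w^{-9}$.

Let $x,y$ be neighbors and condition on all other values. Let
$I_x'\supseteq I_x$ and $I_y'\supseteq I_y$ be the intervals allowed when the
edge $xy$ is ignored. They have length at most $2$. Hence, with probability at
least $\beta/2$, their lengths sum to at least $2+\beta$. Assume this, and let
$\phi$ be the density of the difference of independent uniform points in $I_x'$
and $I_y'$. It is concave on its support. The support has length in
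$[2+\beta,4]$ and meets $(-1,1)$, so it protrudes from $[-1,1]$ by at least
$\beta/2$ on one side, say the right. Concavity gives $\phi(1)\ge\beta\phi(u)/8$
for all $u<1$. After conditioning on $[-1,1]$, the density at $1$ is therefore at
least $\beta/16$, and the weight $e^{-U}$ changes this by a factor less than $2$.
Thus $p_{xy}+p_{yx}\ge\beta^2/64\ge2\gamma$, and one of the two pairs can be put
into $J$.

For floors, (\ref{frame:eq}) is obvious, as is the upper bound for edges. The
lower bound is the usual path argument. Each orbit of edges has at least $N/2$
elements. Joining two arbitrary points $x,y$ by a path of length at most $D$, we
see that the mean of $(v(\pi x)-v(\pi y))^2$ over all automorphisms $\pi$ is at
most $(2D^2/N)\sum_{j\in J}\langle n_j,v\rangle^2$. Its average over $x,y$ equals
$2|\Pi v|^2/N$.\qed
\end{proof}

\begin{lemma}\label{trace:lem}
If $j\in J$ and $h\in H^1(P)$ has trace zero on the facet $\sigma_j=0$, then
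\begin{equation}
(\E h)^2\le w^{167}\,\E|\nabla h|^2+2w^{-25}\,\E h^2\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Let $j$ be the floor at $x$ or a pair $(x,y)$. Let $A$ be the event that $j$
determines an end of $I_x$. It depends only on the values outside $x$. On $A$,
the function $h$ vanishes at that end, and integration along $I_x$ gives
\begin{equation}\label{line:eq}
\E[h^21_A]\le8\,\E|\nabla h|^2\enspace.
\end{equation}
Put $\delta=w^{-49}$ and $t'=w^{-97}$. Let $\nu'$ be the law of $f$ given
$f+\xi'/\sqrt{t'}$, for a new standard Gaussian vector $\xi'$, and let $\E'$ be
its expectation. We claim
\begin{equation}\label{contact:eq}
\Pr\big(\nu'(A)<\gamma\delta/16\big)\le w^{-25}\enspace.
\end{equation}

Let $O$ be the orbit of $j$ under the automorphisms, so $|O|\ge N$, and let
$S\subseteq O$. By (F1), $u\mapsto\nu(\sigma_i\ge u\text{ for all }i\in S)$ is
log-concave. At $u=0$ it equals $1$ and has right derivative
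$-\sum_{i\in S}p_i$, because two slacks are both below $u$ with probability
$O(u^2)$. Its value at $\delta$ is therefore at most $e^{-\gamma\delta|S|}$. Let
$Y_S$ count the $i\in S$ with $\sigma_i<\delta$. Applying the last bound to a
uniformly random subset of $S$ yields
\[
\E\,2^{-Y_S}\le\Big(\frac{1+e^{-\gamma\delta}}2\Big)^{|S|}
\le e^{-\gamma\delta|S|/4}\enspace.
\]
By the variational formula for relative entropy,
$\mathrm{KL}(\nu'\|\nu)\ge\gamma\delta|S|/4-\E'Y_S$ for every $S$. For
$S=\{i\in O\,|\,\nu'(\sigma_i<\delta)\le\gamma\delta/8\}$ this is at least
$\gamma\delta|S|/8$. The mean of $\mathrm{KL}(\nu'\|\nu)$ is the mutual
information of a Gaussian channel and is at most $t'NK^2/2$. By symmetry,
\[
\Pr(j\in S)=\frac{\E|S|}{|O|}\le\frac{4t'K^2}{\gamma\delta}\le16w^{-26}\enspace.
\]
If $\sigma_j<\delta$ but $A$ fails, then one of the $\Delta$ other constraints
that bound $f(x)$ from the same side also has slack below $\delta$. By lemma
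\ref{local:lem}(c) this event has probability at most $2w^3\delta^2$. By Markov's
inequality, its $\nu'$-probability exceeds $\gamma\delta/16$ with probability at
most $32w^{-26}$. This proves (\ref{contact:eq}).

By (F1), $\nu'$ has Poincar\'e constant at most $1/t'$, so
\[
\nu'(A)(\E'h)^2\le2\,\E'[h^21_A]+(2/t')\,\E'|\nabla h|^2\enspace.
\]
Split $\E h=\E\,\E'h$ according to the event in (\ref{contact:eq}). The
Cauchy--Schwarz inequality and (\ref{line:eq}) give
\[
(\E h)^2\le\frac{32}{\gamma\delta}\Big(16+\frac2{t'}\Big)\E|\nabla h|^2
+2w^{-25}\,\E h^2\enspace,
\]
and the first coefficient is at most $w^{167}$.\qed
\end{proof}

We now combine this with the Neumann problem, a device for bounding variances on
convex bodies that was used in \cite{klartag09}.

\begin{lemma}\label{trend:lem}
The norm $\Lambda$ of the covariance of $\Pi f$ under $\nu$ is at most
$w^{180}$.
\end{lemma}
\begin{proof}
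By transitivity, $\E\,\Pi f=0$ and $\one$ is an eigenvector of the covariance of
$f$. Its eigenvalue $\Var(\sqrt N\bar f)$ is at most $1/t$ by (F1). So (F3) gives
$C_P\le w^2(\Lambda+1/t)$ for $\nu$.

Choose a unit vector $\alpha\perp\one$ such that
$\varphi=\langle\alpha,f\rangle$ has variance $\Lambda$, and take $\psi$ from
(F6). Testing with $\varphi$ and with $\psi$ shows
\[
\langle\alpha,\E\nabla\psi\rangle=\Lambda\enspace,\qquad
\E|\nabla\psi|^2\le C_P\Lambda\enspace.
\]
Lemma \ref{trace:lem} applies to $h_j=\langle n_j,\nabla\psi\rangle$ for each
$j\in J$. By (\ref{frame:eq}) and (F6),
$\sum_j\E|\nabla h_j|^2\le2\Delta\Lambda$ and
$\sum_j\E h_j^2\le2\Delta C_P\Lambda$. Therefore
\[
\Lambda^2\le|\Pi\,\E\nabla\psi|^2\le D^2\sum_{j\in J}(\E h_j)^2
\le2\Delta D^2\Lambda\,(w^{167}+2w^{-25}C_P)\enspace.
\]
As $\Delta D^2\le w^2$, it follows that
$\Lambda\le2w^{169}+4w^{-21}(\Lambda+w^{200})$, which implies the claim.\qed
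\end{proof}

\section{Conditioning on the Noisy Copy}\label{noise:sec}
Does $g$ single out some regions of the search space? By lemma \ref{trend:lem},
the noise is much stronger than the signal in every direction orthogonal to
$\one$. We deduce that $g$ hardly changes even probabilities as small as $1/N$.
Conditioning on a noisy copy is a form of Eldan's stochastic localization
\cite{eldan,lehec}.

\begin{lemma}\label{post:lem}
Let $\lambda=\|\Cov_g(\Pi f)\|$. Then $\lambda\le w^{200}$ always, and
$\Pr(\lambda>w^{185})\le w^{200}e^{-w^3}$.
\end{lemma}
\begin{proof}
The first claim is (F1). For the second we work in $\one^\perp$. Let $\Sigma$ be
the covariance of $\Pi f$ under $\nu$, let $V=\Sigma^{-1/2}\Pi f$, and let
$\tau=w^{-4}$. Since $\Lambda/\tau<1/t$, we can generate $G=\Pi g$ in two steps,
\[
V'=V+\xi_1/\sqrt\tau\enspace,\qquad G=\Sigma^{1/2}V'+\zeta\enspace.
\]
Here $\xi_1$ and $\zeta$ are centered Gaussian vectors with covariances $I$ and
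$I/t-\Sigma/\tau$, independent of each other and of $f$. By (F4), the event $B$
that $\|\Cov(V|V')\|\ge2$ has probability at most $e^{-w^3}$.

Write the density of $V'$ as $e^{-\Phi}$. Differentiation gives
$\nabla^2\Phi=\tau I-\tau^2\Cov(V|V')$. This is $\succeq0$ everywhere by (F1),
and $\succeq\tau I/2$ outside $B$. Conditioning on $G$ adds a matrix
$\succeq t\Sigma$ to this Hessian. Let $\alpha$ be a unit vector and
$b=\Sigma^{1/2}\alpha$. By (F1),
\[
\Var(\langle b,V'\rangle\,|\,G)\le2\Lambda/\tau+\Pr(B|G)/t\enspace.
\]
Given $G$, the density of $\xi_1$ is standard Gaussian times log-concave, so
$\Var(\langle b,\xi_1\rangle|G)\le\Lambda$. From
$\langle\alpha,f\rangle=\langle b,V'\rangle-\langle b,\xi_1\rangle/\sqrt\tau$ we
get $\lambda\le6\Lambda/\tau+2\Pr(B|G)/t$. This is at most $w^{185}$ unless
$\Pr(B|G)>t$, and Markov's inequality finishes the proof.\qed
\end{proof}

\begin{lemma}\label{conc:lem}
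Let $\Psi:P\times P\to[0,1]$ be measurable and let
$H(g)=N^{-3}+\E_g\Psi(f,f')$, where $f,f'$ are independent with law $\mu_g$. With
probability at least $1-e^{-w^2}$
\begin{equation}
\tfrac12\,\E H\le H(g)\le2\,\E H\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Regard $H$ as a function of $G=\Pi g$. For a unit vector $\alpha\perp\one$ and
$Z=\langle\alpha,f+f'\rangle$, the derivative in direction $\alpha$ is
\[
\partial_\alpha\ln H=t\,\E_g\Big[\frac{N^{-3}+\Psi}{H}\,(Z-\E_gZ)\Big]\enspace.
\]
The fraction has mean $1$ and lies in $[0,2N^3]$, and $Z$ is log-concave with
variance at most $2\lambda$. Truncating $|Z-\E_gZ|$ at $3\sqrt{2\lambda}\ln N$ and
using (F2), we find
$|\nabla\ln H|\le Ct\sqrt\lambda\ln N\le w^2t\sqrt\lambda$. For $q=w^2$, lemma
\ref{post:lem} then bounds the $L^q$-norm of $|\nabla\ln H|$ by $2tw^{94.5}$.

The vector $G$ is log-concave with covariance $\preceq(2/t)I$, so it has
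$C_P\le w^2/t$ by (F3). Let $H_0$ be a median of $H$ and $\phi=\ln(H/H_0)$. The
function $\sgn(\phi)|\phi|^{q/2}$ has median $0$, so its second moment is at most
twice its variance. The Poincar\'e and H\"older inequalities give
\[
\|\phi\|_{L^q}\le q\sqrt{C_P}\,\|\nabla\phi\|_{L^q}\le2w^{-2.5}\enspace.
\]
Hence $|\phi|\le0.1$ with probability at least $1-e^{-w^2}$. Since
$N^{-3}\le H\le2$ and $e^{-w^2}\le N^{-w}$, also $|\ln(\E H/H_0)|\le0.2$.\qed
\end{proof}

\section{The Gain from Adaptive Search}\label{adapt:sec}
How much can one evaluation reveal about the location of good points? In this
section $g$ and a threshold $\theta\in(0,K)$ are fixed. Call $x$ \emph{low} if
$f(x)\le\theta$. Let $b_x(f)$ be the indicator of this event and let
$W=\sum_xb_x$. These are decreasing functions of $f$.

We use cluster swapping in the sense of Sheffield \cite{sheffield}. Let $f,f'$ be
independent with law $\mu_g$. An edge $xy$ is \emph{open} if $|f(x)-f'(y)|>1$ or
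$|f'(x)-f(y)|>1$. Let $C_x$ be the set of points joined to $x$ by open paths,
including $x$. Two properties are needed.

First, $f-f'$ has constant sign on $C_x$. For instance, $f(x)>f'(y)+1$ implies
both $f(x)>f'(x)$ and $f(y)>f'(y)$, and the other cases are symmetric. Second,
exchanging the values of $f$ and $f'$ on $C_x$ keeps both functions in $P$ and
changes neither the open edges nor the joint density. This \emph{swap at $x$} is
thus a measure-preserving involution. The influence of $y$ is defined as
\begin{equation}
\Inf_y(g)=\E_g\,\big|\{x\in C_y\;|\;f(x)\le\theta<f'(x)\}\big|\enspace.
\end{equation}

For $S\subseteq\X\setminus\{y\}$ let $Q_{S,y}(f)$ be the conditional distribution
function of $f(y)$ under $\mu_g$, given the values on $S$, evaluated at $f(y)$.
It is uniform on $[0,1]$. By (F5) it is decreasing in the values on $S$.

\begin{lemma}\label{swap:lem}
\begin{enumerate}
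\item $\Var_gW\le\sum_y\Inf_y(g)$.
\item $\Inf_y(g)\le-2R\,\Cov_g(W,f(y))$ if the density of $f(y)$ under $\mu_g$ is
at most $R$.
\item $-\Cov_g(W,Q_{S,y})\le\Inf_y(g)$ for every $S\not\ni y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d_x=b_x(f)-b_x(f')$. By symmetry,
$\E_g\sum_{x\in C_y}|d_x|=2\Inf_y(g)$. If $x\notin C_y$, the swap at $x$ reverses
the sign of $d_x$ and keeps the values at $y$.

(a) We have $2\Var_gW=\sum_{x,y}\E_g\,d_xd_y$. The contribution of $x\notin C_y$
cancels, and $d_xd_y\le|d_x|$.

(b) Let $\epsilon=\sgn(f'(y)-f(y))$. For $x\in C_y$ it holds
$\epsilon d_x=|d_x|$. By the same cancellation,
\[
2\Inf_y(g)=\E_g[\epsilon\,(W(f)-W(f'))]=2\,\E_g[W(1-2Q_{\emptyset,y})]
=-4\Cov_g(W,Q_{\emptyset,y})\enspace.
\]
As $Rf(y)-Q_{\emptyset,y}$ is increasing, the claim follows from (F5).

(c) Write $Q=Q_{S,y}$, and let $f^*$ be the image of $f$ under the swap at $x$.
The swap exchanges the events $d_x=1$ and $d_x=-1$, so
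\[
-\Cov_g(b_x,Q)=-\E_g[d_xQ(f)]=\E_g\big[1_{\{d_x=1\}}(Q(f^*)-Q(f))\big]\enspace.
\]
If $d_x=1$, then $f^*\ge f$. If in addition $y\notin C_x$, then $f^*(y)=f(y)$ and
so $Q(f^*)\le Q(f)$. Otherwise the difference is at most $1$. Now sum over
$x$.\qed
\end{proof}

The next lemma is a variant of the inequality of O'Donnell, Saks, Schramm, and
Servedio \cite{osss}. Its coupling is that of Duminil-Copin, Raoufi, and Tassion
\cite{drt}; see \cite{hutchcroft,panagiotis,mihailescu} for other extensions.
Lemma \ref{swap:lem}(c) is what allows exact real-valued answers.

\begin{lemma}\label{osss:lem}
If $f$ has law $\mu_g$, the expected number of low points among the first $m$
points evaluated by any algorithm is at most
\begin{equation}
m\,\max_y\big(\E_gb_y+4\Inf_y(g)\big)\enspace.
\end{equation}
\end{lemma}
\begin{proof}
By fixing its random bits, we may assume that the algorithm is deterministic.
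After $m$ steps, let it visit the remaining points in a fixed order. For an
ordering $e=(e_1,\dots,e_N)$ of $\X$ and $u\in(0,1)^N$, define
$\Gamma_e(u)\in P$ step by step: its value at $e_i$ is the $u_i$-quantile of the
law of $f(e_i)$ given the values already assigned. By (F5) and induction,
$\Gamma_e$ is increasing in $u$.

Let all $u_i$ and $u_i'$ be independent and uniform on $(0,1)$. Run the algorithm
and generate its $i$-th answer from $u_i$ as above. This yields an ordering $e$ in
which $e_i$ depends only on $u_1,\dots,u_{i-1}$. With this one ordering, put
\[
f^j=\Gamma_e(u_1',\dots,u_j',u_{j+1},\dots,u_N)\enspace,\qquad j=0,\dots,m\enspace.
\]
Sequential sampling gives the correct law whenever each point is chosen before
its own uniform variable is used. Hence $f^0$ is the target function, and $f^j$
has law $\mu_g$ given $u_1,\dots,u_j$. In particular, the expected number of
points among $e_1,\dots,e_m$ that are low for $f^m$ is the mean of
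$\sum_{j\le m}\E_gb_{e_j}$.

It remains to bound the changes between consecutive $f^j$. By monotonicity,
\begin{equation}\label{hybrid:eq}
\sum_x|b_x(f^{j-1})-b_x(f^j)|=\sgn(u_j'-u_j)\,\big(W(f^{j-1})-W(f^j)\big)\enspace.
\end{equation}
Condition on $u_1,\dots,u_{j-1}$, which fixes $S=\{e_1,\dots,e_{j-1}\}$ and
$y=e_j$. Let $\omega(u)$ be the conditional mean of $W$ under $\mu_g$ when the
values on $S$ and at $y$ are generated by $u_1',\dots,u_{j-1}'$ and $u$. Given
$u_j$ and $u_1',\dots,u_j'$, the means of $W(f^{j-1})$ and $W(f^j)$ are
$\omega(u_j)$ and $\omega(u_j')$. So (\ref{hybrid:eq}) has the same mean as
$2\omega(u_j)(1-2u_j)$. Since $u_j=Q_{S,y}(f^{j-1})$, this mean is
$-4\Cov_g(W,Q_{S,y})\le4\Inf_y(g)$. Summing over $j\le m$ proves the lemma.\qed
\end{proof}

\section{Proof of the Main Theorem}\label{proof:sec}
We still need a bound on the sum of the influences. In view of lemma
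\ref{swap:lem}(b), consider
$\chi_x(g)=-\Cov_g\big(b_x,\sum_yf(y)\big)$, which is non-negative by (F5).

\begin{lemma}\label{total:lem}
If $\nu(f(x)\le\theta)=L/N$ with $1\le L<N$, then $\E\chi_x\le w^{206}L/N$.
\end{lemma}
\begin{proof}
Let $\rho_g$ and $\rho=\E\rho_g$ be the densities of $f(x)$ on $[0,K]$ under
$\mu_g$ and $\nu$. If $f$ has law $\mu_{g-\varepsilon\one}$, then
$f+\varepsilon\one$ has density proportional to $e^{-t|\,\cdot\,-g|^2/2}$ on
$P+\varepsilon\one$. By (F5) this law dominates
$\mu_g(\,\cdot\,|\,f(x)\ge\varepsilon)$. Thus
\[
\mu_{g-\varepsilon\one}(f(x)\le\theta)\le
\frac{\mu_g(\varepsilon\le f(x)\le\theta+\varepsilon)}{\mu_g(f(x)\ge\varepsilon)}
\enspace,
\]
with equality at $\varepsilon=0$. Comparing right derivatives gives
\begin{equation}\label{response:eq}
t\chi_x(g)\le\rho_g(\theta)-\rho_g(0)+\rho_g(0)\,\E_gb_x\enspace.
\end{equation}
If $I_x$ contains $0$, it contains $[0,1]$. Hence
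$\rho_g(0)\le e^{t|g(x)|+t}$. The variable $tg(x)$ is within $5tw$ of a centered
Gaussian of variance at most $t$. Splitting at $t|g(x)|=1$ shows that the last
term in (\ref{response:eq}) has mean at most $3L/N+e^{-w}\le4L/N$.

To bound $\rho(\theta)-\rho(0)$, we lower $f(x)$ together with the few values it
drags along. Let $\delta=w^{-4}$ and $\eta_y=f(x)+d(x,y)-f(y)\ge0$. Let $k$ be
the number of $y$ with $\eta_y<\delta$. These points form a connected set
containing $x$, because $\eta$ does not decrease along shortest paths from $x$.
There are at most $(e\Delta)^w$ connected sets of $w+1$ points containing $x$.
Lemma \ref{local:lem}(c), applied to the differences $f(y)-f(x)$, gives
\begin{equation}\label{drag:eq}
\Pr(k>w)\le(e\Delta\,w^{3/2}\delta)^w\le N^{-2}\enspace.
\end{equation}

Suppose $f(x)=u$ and $0<\varepsilon<\min\{u,\delta\}$. Define
\[
\tilde f(y)=u+d(x,y)-\phi(\eta_y)\enspace,\qquad
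\phi(\eta)=\eta+\varepsilon\max\{0,1-\eta/\delta\}\enspace.
\]
The steepness constraint on an edge $yy'$ confines $\eta_y-\eta_{y'}$ to an
interval containing $0$. It is preserved, since $\phi$ is increasing and
$1$-Lipschitz. Moreover $\tilde f\le f$, $\tilde f(x)=u-\varepsilon$, and any
other changed value is at least $u+1-\delta$. So $\tilde f\in P$.

The map $f\mapsto\tilde f$ from the slice $f(x)=u$ to the slice
$f(x)=u-\varepsilon$ is injective with Jacobian $(1-\varepsilon/\delta)^{k-1}$,
and it changes $U$ by at most $3tw\varepsilon k$. Therefore
\[
\rho(u-\varepsilon)\ge
\rho(u)\Big(1-\frac{2\varepsilon}\delta\,\E[k\,|\,f(x)=u]\Big)\enspace.
\]
Being log-concave, $\rho$ is locally Lipschitz on $(0,K)$. Letting
$\varepsilon\to0$, integrating over $u$, and using (\ref{drag:eq}), we obtain
\[
\rho(\theta)-\rho(0)\le\frac2\delta\,\E[k\,b_x]\le2w^4\,\frac{wL+1}N\enspace.
\]
With (\ref{response:eq}) this yields $t\,\E\chi_x\le w^6L/N$.\qed
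\end{proof}

\begin{proof}[of theorem \ref{main:thm}]
Let $m=\lfloor N/(rw^{421})\rfloor$ and $L=w^{210}r<N$. Choose $\theta$ with
$\nu(f(x)\le\theta)=L/N$; by transitivity it does not depend on $x$. For each $y$
we apply lemma \ref{conc:lem} to the three functions
\[
b_y(f)\enspace,\qquad\frac{(f(y)-f'(y))^2}{K^2}\enspace,\qquad
\frac1N\big|\{x\in C_y\;|\;f(x)\le\theta<f'(x)\}\big|\enspace.
\]
For fixed $z$, none of them depends on $g$. Except with probability
$3Ne^{-w^2}\le N^{-2}$, the copy $g$ is \emph{typical} in the sense that for all
$y$
\begin{enumerate}
\item $L/(4N)\le\E_gb_y\le4L/N$,
\item the density of $f(y)$ under $\mu_g$ is at most $w$,
\item $\Inf_y(g)\le2\,\E\Inf_y+N^{-2}$.
\end{enumerate}
For (b), note that lemmas \ref{local:lem}(b) and \ref{conc:lem} give
$\Var_gf(y)\ge c/w$, and apply (F2).

For typical $g$, lemma \ref{swap:lem}(b) gives
$\sum_y\Inf_y(g)\le2w\sum_x\chi_x(g)$. For any $g$ the left side is at most
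$N^2$. By transitivity and lemma \ref{total:lem},
$N\,\E\Inf_y\le2w^{207}L+1$. Thus (c) implies that for typical $g$ and
\emph{every} $y$
\begin{equation}\label{even:eq}
\Inf_y(g)\le w^{208}L/N\enspace.
\end{equation}

Condition on a typical $g$, so that the target function has law $\mu_g$. By lemma
\ref{osss:lem}, (a), and (\ref{even:eq}), the algorithm evaluates a low point in
its first $m$ steps with probability at most $w^{209}mL/N\le w^{-2}$. Further,
$\E_gW\ge L/4$, and $\Var_gW\le w^{208}L$ by lemma \ref{swap:lem}(a). Chebyshev's
inequality gives $\mu_g(W<r)\le64w^{-2}$. If $W\ge r$, each of the $r$ best
points is low. So $\T_r\le m$ has conditional probability at most $65w^{-2}$.

We add the probabilities that $g$ is not typical and that
$\bar g\notin[-1,K+1]$, and multiply by $3$ for the reduction to $K\le2D$. The
unconditional probability of $\T_r\le m$ is then at most $201w^{-2}\le1/w$. The
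bound on the mean follows because $N/r\ge(N+1)/(r+1)$.\qed
\end{proof}

\section{Non-Uniform Distributions and Finite Sets of Cost-Values}\label{finite:sec}
One may prefer smooth functions gradually, without a hard bound. Also,
NFL-theorems are usually stated for a finite set $\Y$ of cost-values. The first
variant is covered in general, the second if the resolution is fine enough.

\begin{corollary}
Let $\X$, $w$, and $r$ be as in theorem \ref{main:thm}.
\begin{enumerate}
\item The bounds (\ref{main:eq}) hold for every distribution on $[0,1]^\X$ whose
density is a non-increasing function of $s^{\max}(f)$.
\item Let $\Y=\{0,\dots,M\}$, let $S$ be an integer with $N^3\le S\le M$, and let
$f$ be uniform among the functions $\X\to\Y$ with $s^{\max}(f)\le S$. Count a
point as one of the $r$ best if fewer than $r$ points have strictly lower cost.
Then $\Pr(\T_r\le N/(rw^{421}))\le2/w$ for any algorithm.
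\end{enumerate}
\end{corollary}
\begin{proof}
(a) Such a distribution is a mixture of the uniform distributions on the sets
$F_s$.

(b) We may assume $N\ge w^{421}$. Let $h$ be uniform in the polytope $P_0$ of
functions $\X\to[0,M+1]$ with steepness at most $S$. Let $\Omega$ be the union of
the cubes $f+[0,1)^\X$ over the finite class. Up to null sets,
$P_0\subseteq\Omega\subseteq(1+1/S)P_0$. So the laws of $\lfloor h\rfloor$ and $f$
have total variation distance at most $N/S$.

Identity (\ref{euler:eq}) with $U=0$ holds for every $K\ge1$ and shows that
$\E[1/\ell_x]\le1$ for the function $h/S$. Hence $\Pr(|h(x)-h(y)|<1)\le2/S$ for
$x\ne y$, and $\lfloor h\rfloor$ is injective except with probability $N^2/S$. If
it is injective, it has the same $r$ best points as $h$. An algorithm for
$\lfloor h\rfloor$ is also one for $h$. By theorem \ref{main:thm}, the
probability in question is at most $1/w+(N+N^2)/S\le2/w$.\qed
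\end{proof}

On $\{0,1\}^\ell$, part (b) asks that the largest permitted cost difference be
resolved to $3\ell$ bits.

\section{Conclusion}
Bounded steepness violates the precondition of the sharpened NFL-theorem. On
connected vertex-transitive search spaces, with real or finely resolved
cost-values, the conclusion about the time to find a good solution nevertheless
survives up to a factor polynomial in the degree and the diameter. For the spaces
of example \ref{spaces:ex}, this confirms the caution expressed in \cite{igel}:
the constraint yields at most an appetizer. A superpolynomial advantage over
random search requires a distribution of target functions with more structure
than a preference for small steepness. The best exponent in theorem
\ref{main:thm} and the case of coarse sets of cost-values are not settled here.

\end{document}
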